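# Agnostic Learning of an Arbitrary ReLU under Gaussian Marginals: An Approximation Scheme with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning of a ReLU neuron with unrestricted bias, under Gaussian inputs and the squared loss. Guo and Vijayaraghavan obtained a constant-factor approximation in polynomial time. Liu, Wang and Yan recently improved the factor to $1+\eta$ for every fixed $\eta$, with a running-time exponent that is an unspecified function of $\eta$.

We determine the exponent of the dimension. Our algorithm returns a ReLU with loss at most $(1+\eta)\mathrm{OPT}+\varepsilon$ in time $(d^{O(1/\sqrt\eta)}+2^{\mathrm{poly}(1/\eta)})\cdot\mathrm{poly}(1/\varepsilon)$, where the last polynomial does not depend on $\eta$. The exponent $1/\sqrt\eta$ is optimal among statistical query (SQ) algorithms, including improper ones. The weight norm of our output is at most twice the bound imposed on the comparator. If the output must obey the same bound as the comparator, we show that the optimal SQ exponent rises to $\tilde\Theta(1/\eta)$. We also determine the trade-off between these two cases up to logarithmic factors.

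**Keywords:** agnostic learning, biased ReLU, approximation scheme, statistical queries

## 1 Introduction

A ReLU neuron is a function $x\mapsto\sigma(\langle w,x\rangle+b)$, where $\sigma(s)=s_+=\max\{s,0\}$. Let $\mathcal D$ be a distribution of pairs $(x,y)\in\mathbb R^d\times\mathbb R$ with $d\ge2$, $x\sim\mathcal N(0,I_d)$ and $\mathbb Ey^2<\infty$. For a given norm bound $W$, define
$$L(h)=\mathbb E\,(y-h(x))^2,\qquad \mathrm{OPT}=\inf_{\|w\|\le W,\ b\in\mathbb R}L\big(\sigma(\langle w,\cdot\rangle+b)\big).$$
An agnostic learner sees samples from $\mathcal D$ and must compete with $\mathrm{OPT}$. The hard case is a very negative bias, because the best neuron is then active only on a rare event.

Guo and Vijayaraghavan [GV25] gave the first polynomial-time algorithm with loss $O(\mathrm{OPT})+\varepsilon$ for all biases. The best guarantee known is due to Liu, Wang and Yan [LWY26]. They achieve $(1+\eta)\mathrm{OPT}+\varepsilon$ for every fixed $\eta>0$, even for ReLU networks of a fixed architecture. Their Theorem 3.1 assumes a known bound $\bar B\ge\mathbb Ey^2$ and gives running time $(2+d+W+\bar B+1/\varepsilon)^{C(\eta)}$, with no rate for $C(\eta)$. SQ lower bounds show that the exponent of $d$ must grow as $\eta\to0$ [DKPZ21]. This leaves the following question.

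*How does the cost of a $(1+\eta)$-approximation for an arbitrary ReLU depend on $\eta$?*

Our main theorem answers it for the exponent of $d$, and removes $\eta$ from the exponents of $W$ and $1/\varepsilon$.

**Theorem 1.1 (Approximation scheme).** *Let $\eta\in(0,1]$, $\delta\in(0,1)$ and $\varepsilon,W>0$. There is an algorithm that uses*
$$\big(d^{O(k)}+2^{\mathrm{poly}(k)}\big)\cdot(1+W^2/\varepsilon)^{O(1)}\cdot\log(2/\delta)$$
*samples and time, where $k=\lceil1/\sqrt\eta\rceil$, and with probability at least $1-\delta$ returns a ReLU $h$ of weight norm at most $2W$ with*
$$L(h)\le(1+\eta)\,\mathrm{OPT}+\varepsilon .$$
*More generally, for every $\zeta\in[0,1]$ the same holds with weight norm at most $(1+\zeta)W$ and $k=\lceil1/\sqrt{\eta(\eta+\zeta)}\rceil$. All implied constants are absolute.*

No bound on the labels is needed. Apart from one rough estimate of $\mathbb Ey$, the algorithm uses only statistical queries, whose number and inverse tolerance obey the displayed bound. That estimate is also a single query if a bound on $\mathbb Ey^2$ is known.

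As in [GV25], the output is a ReLU. The case $\zeta=0$ is the stricter notion of properness used in [LWY26], and our exponent there is $O(1/\eta)$. The next theorem shows that the first exponent is optimal and that the stricter notion is more expensive.

**Theorem 1.2 (SQ lower bounds).** *There is a constant $c>0$ such that the following holds for $W=1$, all large $k$ and all $d\ge d_0(k)$. In either setting below, an SQ algorithm that achieves loss $(1+\eta)\mathrm{OPT}+\varepsilon$ with probability $2/3$ needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(k)}$, even when $\mathbb Ey^2\le1$.*

1. *The output is an arbitrary function, and $\eta=\varepsilon=c/k^2$.*
2. *The output is a ReLU of weight norm at most $1+\zeta$ for a given $\zeta\in[0,1]$, and $\eta=c/\big((k+\zeta k^2)\log^2k\big)$, $\varepsilon=e^{-k}$.*

The two theorems give the following picture.

| Output | Optimal SQ exponent of $d$ |
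|---|---|
| Any function | $\Theta(1/\sqrt\eta)$ |
| ReLU of weight norm at most $2W$ | $\Theta(1/\sqrt\eta)$ |
| ReLU of weight norm at most $(1+\zeta)W$ | $\tilde\Theta\big(1/\sqrt{\eta(\eta+\zeta)}\big)$ |
| ReLU of weight norm at most $W$ | $\tilde\Theta(1/\eta)$ |

Part 1 of Theorem 1.2 is the construction of Diakonikolas, Kane, Pittas and Zarifis [DKPZ21], read as a multiplicative bound. It is governed by polynomial approximation in $L^1$, whereas polynomial regression is governed by approximation in $L^2$, and they noted that no matching algorithm was known. Our contributions are Theorem 1.1 and part 2 of Theorem 1.2.

Two ideas in our algorithm come from [GV25]: thresholding the labels and re-centering the Gaussian. Two others appear in [LWY26]: branching over the leading eigenvectors of a moment matrix, and turning excess loss into a correlation by resampling the missing coordinate. The optimal exponent comes from two further ingredients, Lemmas 3.5 and 3.6. Unlike [LWY26], we treat only a single neuron and do not optimize the dependence of the tolerance on $\varepsilon$. Appendix A discusses other related work.

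## 2 Warm-up and preliminaries

We first fix notation and reduce to bounded labels. We then explain where the exponent $1/\sqrt\eta$ comes from.

### 2.1 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the $L^2$ norm of a random variable. The variable $\xi$ is standard normal, with density $\varphi$, and
$$Q(t)=\Pr[\xi>t],\qquad V(t)=\operatorname{Var}\sigma(\xi-t).$$
Let $H_j$ be the orthonormal Hermite polynomials. Let $\mathbf H_j$ be the symmetric Hermite tensors, so that $\langle\mathbf H_j(x),e^{\otimes j}\rangle=H_j(\langle e,x\rangle)$ for unit $e$. We view a tensor as a matrix by using its first index as the row index. Appendix B collects the Gaussian facts we need.

A statistical query of tolerance $\tau$ returns the mean of a function $\mathbb R^d\times\mathbb R\to[-1,1]$ up to error $\tau$. Running times count arithmetic operations.

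**Parameters.** After scaling, we may take $W=1$ and $\varepsilon\le1$. In the analysis of the algorithm, $k$ is an integer exceeding a large absolute constant, and
$$\eta=\frac{C_1}{k+\zeta k^2}\in[2/k^2,\,1],\tag{1}$$
where $C_1$ is fixed in the proof of Proposition 3.4.

**Bounding the labels.** The next two statements are proved in Appendix C. Note that a constant $y_0\ge0$ is itself a ReLU.

**Proposition 2.1.** *Suppose that, given $y_0\ge0$ and $B\ge1$ with $|y-y_0|\le B$ almost surely, we can find a ReLU $h$ of weight norm at most $1+\zeta$ with*
$$L(h)\le\min\{(1+\eta)\mathrm{OPT}+7\varepsilon,\ L(y_0)+2\varepsilon\}.\tag{2}$$
*Then for general $\mathcal D$ we can find such a ReLU with loss $(1+O(\eta))\mathrm{OPT}+O(\varepsilon)$. The reduction makes one call with $B=O(k^{16}/\varepsilon^2)$, uses $O(k^4\log(2/\delta))$ further samples, and fails with probability at most $\delta$.*

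**Extracting directions.** For the bounded problem, set
$$\Lambda=\lceil C\log(kB/\varepsilon)\rceil,\qquad\gamma=(k\log\Lambda)^{-7},\qquad J=\lceil\gamma^{-5}\rceil,\qquad\mathcal S=\{2^i:i\in\mathbb Z,\ |i|\le\Lambda\},$$
with $C$ large. For a matrix $T$, let $\mathrm{List}(T)$ consist of its top $\lceil8/\gamma^2\rceil$ left singular vectors (all of them, if there are fewer) and their negatives.

**Lemma 2.2.** *Let $e$ be a unit vector with $\|T^\top e\|\ge\gamma\|T\|_F>0$, and let $\|\hat T-T\|_F\le\|T^\top e\|/3$. Then some $e'\in\mathrm{List}(\hat T)$ has $\langle e,e'\rangle\ge\gamma/3$.*

### 2.2 Challenges in reaching the optimal exponent

This subsection gives intuition only. Let $f$ be the best neuron and $u$ our current direction. Let $r$ be the residual of the best fit along $u$. Put $\bar f=\mathbb E[f\mid\langle u,x\rangle]$ and $\Delta=\|f-\bar f\|$. The excess loss at $u$ is controlled by the correlation $\mathbb E[r(f-\bar f)]$. In time $d^{O(k)}$ we can inspect moments of degree $k$, so we need to know how much of this correlation can be hidden from them.

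**Moments of $r$ are not enough.** The degree-$k$ approximation error of $\sigma$ has order $k^{-3/4}$ in $L^2$, but only $1/k$ in $L^1$. A residual that exploits the larger error must be concentrated near the kink, and this shows up in the moments of $|r|$. We therefore measure the moments of both $r$ and $|r|$. The hidden correlation is then $O(\|r\|\Delta/k)$.

**A correlation of order $1/k$ should cost only $1/k^2$.** Freezing the missing coordinate of $f$ gives a family of ReLUs along $u$ that differ only in their biases. Their norms have variance $\Omega(\Delta^2)$. In a class closed under rescaling, however, all near-optimal functions have nearly the same norm. So the best fit beats the average member of the family by $\Omega(\Delta^2)$, or by $\Omega(\zeta\Delta^2)$ if we may scale up only by $1+\zeta$. The excess loss is thus at most $O(\|r\|\Delta/k)-\Omega(\zeta\Delta^2)$, which leads to (1).

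**The bias is unbounded.** The approximation error must be small relative to the norm of the neuron, which can be exponentially small. We achieve this for thresholds up to $\sqrt k/2$. A warm start based on moments of a fixed degree brings the effective threshold into that range.

## 3 Algorithmic results

For a unit vector $u$, let
$$\mathcal R_u=\{\sigma(\alpha\langle u,\cdot\rangle+b):0\le\alpha\le1+\zeta,\ b\in\mathbb R\},\qquad m_u=\inf_{h\in\mathcal R_u}L(h).$$
To *fit* $u$ means to find $g_u\in\mathcal R_u$ whose loss $\ell_u=L(g_u)$ is at most $m_u+\varepsilon$. A two-dimensional grid search does this (Appendix E). Since $y_0\in\mathcal R_u$, we have $\ell_u\le2B^2$.

Write $r=y-g_u(x)$, and let $z$ be the projection of $x$ on $u^\perp$. Split $\mathbb R$ into $n$ intervals of Gaussian measure $1/n$, where $n$ is a large fixed polynomial in $B/\varepsilon$. Let $T_u$ be the matrix obtained by placing side by side the blocks
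$$\sqrt n\;\mathbb E\big[\psi\,\mathbf 1\{\langle u,x\rangle\in I\}\,\mathbf H_j(z)\big],\qquad\psi\in\{r,|r|\},\quad I\text{ one of the intervals},\quad1\le j\le k.$$
Its rows are indexed by an orthonormal basis of $u^\perp$. By Bessel's inequality,
$$\|T_u\|_F^2\le2\ell_u.\tag{3}$$
For $\mu\in\mathbb R^d$ and $\lambda,\nu\in\mathbb R$, also define
$$M_{\mu,\lambda,\nu}=\mathbb E\Big[\mathbf 1\big\{y\ge\lambda,\ \langle\mu,x\rangle-\|\mu\|^2/2\ge\nu\big\}\,\mathbf H_{14}(x-\mu)\Big].$$
A hat denotes an estimate with Frobenius error at most $\frac13(\varepsilon/(kB))^2$. Losses are estimated to within $\varepsilon/4$.

> **Algorithm 1.** Input: $k,\zeta,\varepsilon,y_0,B$, and access to $\mathcal D$.
>
> 1. *Thresholded moments.* Grow a tree of depth $J$ from the root $\mu=0$. The children of $\mu$ are the points $\mu+se$ with $s,\lambda\in\mathcal S$, $\nu\in\mathbb Z\cap[-\Lambda,\Lambda]$ and $e\in\mathrm{List}(\hat M_{\mu,\lambda,\nu})$. Let $\mathcal U$ contain $\mu/\|\mu\|$ for every nonzero node $\mu$, and $\pm u^*$ for an arbitrary unit vector $u^*$. Fit $u^*$.
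> 2. *Residual search.* Repeat $\Lambda$ times:
>    - From each root in $\mathcal U\cup\{\pm u^*\}$, grow a tree of depth $J$ and fit all its nodes. The children of $u$ are the vectors $(u+se)/\sqrt{1+s^2}$ with $s\in\mathcal S$ and $e\in\mathrm{List}(\hat T_u)$.
>    - Replace $u^*$ by the direction with the smallest estimated loss among all directions fitted so far.
>
> Output: $g_{u^*}$.

**Theorem 3.1.** *If $|y-y_0|\le B$, the output of Algorithm 1 satisfies (2). The algorithm can be run with statistical queries, and its time, number of queries and inverse tolerance are at most $d^{O(k)}2^{\mathrm{poly}(k)}(B/\varepsilon)^{O(1)}$.*

Fix a ReLU $f$ of weight norm at most $1$ with $L(f)\le\min\{\mathrm{OPT}+\varepsilon,B^2\}$. We will derive a contradiction from the following assumption, which is in force for the rest of this section.

**Assumption 3.2.** Every direction $u$ fitted by the algorithm has $\ell_u>(1+\eta)L(f)+4\varepsilon$.

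Each $\mathcal R_u$ contains the nonnegative constants, so $f$ is not constant. Write $f=a\,\sigma(\langle v,x\rangle-t)$ with $\|v\|=1$ and $0<a\le1$.

**Lemma 3.3.** *We have $L(0)>(1+\eta)L(f)+3\varepsilon$. If $t\ge0$, then $\|y\|\le B+1$, $Q(t)\ge(\varepsilon/B)^2$ and $t^2\le\Lambda$.*

*Proof.* The first claim follows from $L(0)\ge m_u\ge\ell_u-\varepsilon$. If $t\ge0$, Fact B.1 gives $\|f\|\le\sqrt{Q(t)}\le1$. Hence $\|y\|\le B+1$, and
$$3\varepsilon<L(0)-L(f)\le2B\|f\|+\|f\|^2\le3B\sqrt{Q(t)}.$$
The last claim follows from $Q(t)\le e^{-t^2/2}$. ∎

We analyze the residual search first, since it determines the exponent, and then the warm start. Appendix E combines them.

### 3.1 Residual search

Let $u$ be a fitted direction with $\langle u,v\rangle\ge0$. Write $v=\cos\theta\,u+\sin\theta\,v^\perp$, where $\theta\in[0,\pi/2]$ and $v^\perp$ is a unit vector orthogonal to $u$. We call $u$ *warm* if $\langle u,v\rangle\ge0$ and $t\sin\theta\le\sqrt k/4$.

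**Proposition 3.4.** *Every warm node $u$ at depth less than $J$ has a warm child whose angle $\theta'$ to $v$ satisfies $\sin^2\theta'\le(1-\gamma^4/648)\sin^2\theta$.*

Define
$$\bar f=\mathbb E[f\mid\langle u,x\rangle],\qquad\Delta_u=\|f-\bar f\|,\qquad\kappa_u=\mathbb E[r(f-\bar f)].$$
Since $g_u$ is a function of $\langle u,x\rangle$ and $L(f)\le\ell_u$,
$$\kappa_u=\mathbb E[y(f-\bar f)],\qquad\kappa_u\le\sqrt{\ell_u}\,\Delta_u,\qquad\Delta_u\le\|f-g_u\|\le2\sqrt{\ell_u}.\tag{4}$$

Let $f_j$ be the Hermite coefficients of $a\sigma(\cdot-t)$. Then $\Delta_u^2=\sum_{j\ge1}f_j^2(1-\cos^{2j}\theta)$, which increases with $\theta$. We have $\sin^2\theta\le1-\cos^{2j}\theta\le j\sin^2\theta$, as well as $\sum_{j\ge1}f_j^2=a^2V(t)$ and $\sum_jjf_j^2=a^2Q(t)$. With Fact B.1 this gives
$$\frac{c\,a^2Q(t)}{(1+t_+)^2}\sin^2\theta\le\Delta_u^2\le a^2Q(t)\sin^2\theta.\tag{5}$$

#### 3.1.1 The gain from rescaling

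Without its last term, the next lemma is the resampling argument of [LWY26, Lemma 3.4]. The last term improves the final error from $1/k$ to $1/k^2$.

**Lemma 3.5.** $\ m_u\le L(f)+2\kappa_u-\frac\zeta4\Delta_u^2$.

*Proof.* For $s\in\mathbb R$, let $h_s=a\sigma(\cos\theta\,\langle u,x\rangle+s\sin\theta-t)$. Take $s$ standard normal and independent of $(x,y)$. Then
$$\mathbb E_sh_s=\bar f,\qquad\mathbb E_s\|h_s\|^2=\|f\|^2,\qquad\mathbb E_s\|h_s-\bar f\|^2=\Delta_u^2.$$
In particular $\mathbb E_sL(h_s)=L(f)+2\kappa_u$. It remains to show that $\mathbb E_sL(h_s)-m_u\ge\zeta\Delta_u^2/4$.

*Step 1: near-optimal functions have nearly equal norms.* Let $R=(\mathbb Ey^2-m_u)^{1/2}$. Fix $h=h_s$ and put $N=\|h\|$. For $0<\lambda\le1+\zeta$ we have $\lambda h\in\mathcal R_u$, so $L(\lambda h)\ge m_u$. This says that $2\mathbb E[yh]\le R^2/\lambda+\lambda N^2$, and therefore
$$L(h)-m_u\ge R^2+N^2-R^2/\lambda-\lambda N^2.$$
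If $R\le(1+\zeta)N$, take $\lambda=R/N$, or let $\lambda\downarrow0$ if $R=0$. The right side becomes $(R-N)^2$. Otherwise take $\lambda=1+\zeta$. The right side is then $\frac\zeta\lambda(R^2-\lambda N^2)\ge\frac\zeta2R(R-N)$. In both cases $L(h)-m_u\ge\frac\zeta2(R-N)^2$. Averaging over $s$,
$$\mathbb E_sL(h_s)-m_u\ge\tfrac\zeta2\operatorname{Var}_s\|h_s\|.$$

*Step 2: changing the bias changes the norm.* Fix $\alpha>0$, and let $N(b)=\|\sigma(\alpha\xi+b)\|$ and $\pi(b)=\Pr[\alpha\xi+b>0]$. By Fact B.1,
$$N'(b)=\frac{\mathbb E\,\sigma(\alpha\xi+b)}{N(b)}\ge\sqrt{\pi(b)/2}.$$
For $b_1<b_2$, Minkowski's inequality gives
$$\|\sigma(\alpha\xi+b_2)-\sigma(\alpha\xi+b_1)\|\le\int_{b_1}^{b_2}\sqrt{\pi(b)}\,db\le\sqrt2\,\big(N(b_2)-N(b_1)\big).$$
The inequality between the outer terms is trivial for $\alpha=0$. So, for an independent copy $s'$ of $s$,
$$\operatorname{Var}_s\|h_s\|=\tfrac12\mathbb E\big(\|h_s\|-\|h_{s'}\|\big)^2\ge\tfrac14\mathbb E\|h_s-h_{s'}\|^2=\tfrac12\Delta_u^2.\qquad∎$$

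#### 3.1.2 Bounding the hidden correlation

Let $\sigma_\tau(\xi)=\sigma(\xi-\tau)-\mathbb E\sigma(\xi-\tau)$, so that $\|\sigma_\tau\|^2=V(\tau)$. We approximate $\sigma_\tau$ by a polynomial and bound the error by a second polynomial plus a remainder. The remainder is small relative to $\|\sigma_\tau\|$.

**Lemma 3.6.** *For every real $\tau\le\sqrt k/2$ there are polynomials $P_\tau,U_\tau$ of degree at most $k$ and Gaussian mean zero, and a function $\rho_\tau$, such that*
$$|\sigma_\tau-P_\tau|\le U_\tau+\rho_\tau\ \text{ pointwise},\qquad\|\rho_\tau\|\le\frac Ck\sqrt{V(\tau)},\qquad\|P_\tau\|+\|U_\tau\|\le Ck\sqrt{V(\tau)}.$$
*They depend measurably on $\tau$.*

The proof is in Appendix D. We apply the lemma on each slice $\langle u,x\rangle=\text{const}$.

**Lemma 3.7.** *There is an absolute constant $C_0\ge1$ such that every warm $u$ with $\theta>0$ satisfies*
$$\kappa_u\le C_0\Delta_u\Big(\frac{\sqrt{\ell_u}}k+k\,\|T_u^\top v^\perp\|\Big)+\frac\varepsilon2.$$

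*Proof.* Put $x_u=\langle u,x\rangle$, $\xi=\langle v^\perp,x\rangle$, $s=a\sin\theta$ and $\tau(x_u)=(t-x_u\cos\theta)/\sin\theta$. Then
$$f-\bar f=s\,\sigma_{\tau(x_u)}(\xi),\qquad\Delta_u^2=s^2\,\mathbb EV(\tau(x_u)).$$

*Large thresholds contribute little.* We claim that
$$\mathbb E\big[V(\tau)\mathbf 1\{\tau>\sqrt k/2\}\big]\le Ck^{-2}\,\mathbb EV(\tau),\qquad\tau=\tau(x_u).\tag{6}$$
If $\theta=\pi/2$, then $\tau=t\le\sqrt k/4$ and the left side is zero. Otherwise $\tau$ has density proportional to $\varphi((t-\tau\sin\theta)/\cos\theta)$, and
$$\varphi(\tau)\,\varphi\Big(\frac{t-\tau\sin\theta}{\cos\theta}\Big)=\varphi(t)\,\varphi\Big(\frac{\tau-t\sin\theta}{\cos\theta}\Big).$$
So reweighting the law of $\tau$ by $\varphi(\tau)$ gives $\mathcal N(t\sin\theta,\cos^2\theta)$. Since $u$ is warm, this law has mass at most $e^{-k/32}$ above $\sqrt k/2$, and mass at least $1/2$ below it. By Fact B.1, the ratio $V/\varphi$ is at most $C$ above $\sqrt k/2$ and at least $ck^{-3/2}$ below it. This proves (6).

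For $\tau>\sqrt k/2$, set $P_\tau=U_\tau=0$ and $\rho_\tau=|\sigma_\tau|$. By (6) and Lemma 3.6,
$$\|s\rho_{\tau(x_u)}(\xi)\|\le C\Delta_u/k,\qquad\|sP_{\tau(x_u)}(\xi)\|+\|sU_{\tau(x_u)}(\xi)\|\le Ck\Delta_u.\tag{7}$$

*Passing to intervals.* Using fresh randomness, draw $x_u'$ from the Gaussian conditioned on the interval that contains $x_u$. Then $(x_u',\xi)$ is a standard Gaussian pair, so (7) also holds with $\tau'=\tau(x_u')$ in place of $\tau(x_u)$.

The bounded intervals have total length $O(\sqrt{\log n})$, and the conditional variance on each of the two rays is at most $1$. Hence $\|x_u-x_u'\|^2=O(\log n/n)$. The function $f-\bar f$ is $2$-Lipschitz in $x_u$, and $\|r\|\le2B$. By the choice of $n$,
$$\kappa_u-\frac\varepsilon2\le\mathbb E[r\,s\sigma_{\tau'}(\xi)]\le\mathbb E[r\,sP_{\tau'}(\xi)]+\mathbb E[|r|\,sU_{\tau'}(\xi)]+\mathbb E[|r|\,s\rho_{\tau'}(\xi)].$$
The third term is at most $C\sqrt{\ell_u}\Delta_u/k$ by (7).

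For the first term, let $c_{I,j}$ be the $j$th Hermite coefficient of $sP_{\tau'}$, averaged over $x_u'\in I$. Jensen's inequality and (7) give $\frac1n\sum_{I,j}c_{I,j}^2\le(Ck\Delta_u)^2$. Given its interval, $x_u'$ is independent of $(x,y)$. So the first term equals
$$\sum_I\sum_{j=1}^k\frac{c_{I,j}}{\sqrt n}\Big\langle\sqrt n\,\mathbb E\big[r\,\mathbf 1\{x_u\in I\}\mathbf H_j(z)\big],\,(v^\perp)^{\otimes j}\Big\rangle,$$
which is at most $Ck\Delta_u\|T_u^\top v^\perp\|$ by Cauchy–Schwarz. The second term is bounded in the same way, using the blocks with $\psi=|r|$. ∎

#### 3.1.3 Showing progress

*Proof of Proposition 3.4.* Write $\ell=\ell_u$ and $\Delta=\Delta_u$. Assumption 3.2, Lemma 3.5, (4) and (5) give $3\varepsilon<2\sqrt\ell\,\Delta\le3B\sin\theta$. Thus $\sin\theta>\varepsilon/B$.

Suppose that $\|T_u^\top v^\perp\|\le\sqrt\ell/k^2$. Lemmas 3.5 and 3.7 then give
$$\ell\le L(f)+2\varepsilon+\Big(\frac{4C_0}k\sqrt\ell\,\Delta-\frac\zeta4\Delta^2\Big).$$
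The bracket is at most $8C_0\ell/k$ by (4). If $\zeta>0$, maximizing over $\Delta$ shows that it is also at most $16C_0^2\ell/(\zeta k^2)$. So it is at most $32C_0^2\ell/(k+\zeta k^2)$, which equals $\eta\ell/2$ once we fix $C_1=64C_0^2$. It follows that $\ell\le(1+\eta)L(f)+4\varepsilon$, contrary to Assumption 3.2.

Hence $\|T_u^\top v^\perp\|>\sqrt\ell/k^2$. This exceeds $\varepsilon/k^2$, and by (3) it exceeds $\gamma\|T_u\|_F$. Lemma 2.2 gives $e\in\mathrm{List}(\hat T_u)$ with $e\perp u$ and $\langle e,v^\perp\rangle\ge\gamma':=\gamma/3$.

Choose $s\in\mathcal S$ with $\frac12\gamma'\sin\theta\le s\le\gamma'\sin\theta$. The corresponding child has $\cos\theta'\ge(\cos\theta+s\gamma'\sin\theta)/\sqrt{1+s^2}>0$. Therefore
$$\cos^2\theta'-\cos^2\theta\ge\frac{2s^2\cos\theta+s^2\gamma'^2\sin^2\theta-s^2\cos^2\theta}{1+s^2}\ge\frac{s^2\gamma'^2}2\ge\frac{\gamma^4}{648}\sin^2\theta.$$
The angle has decreased, so the child is warm. ∎

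### 3.2 Thresholded moments

**Proposition 3.8.** *The set $\mathcal U$ contains a warm direction.*

If $t\le\sqrt k/4$, one of the initial vectors $\pm u^*$ is warm. We therefore assume $t>\sqrt k/4$. Let $\mathcal A=\{\langle v,x\rangle>t\}$ be the active region of $f$, and let $p=Q(t)$. We first show that some level set of the label overlaps substantially with $\mathcal A$.

**Lemma 3.9.** *For some $\lambda\in\mathcal S$, the event $\mathcal E=\{y\ge\lambda\}$ satisfies $\Pr[\mathcal E]\le16k^2p$ and $\Pr[\mathcal E\cap\mathcal A]\ge p/(384k^4)$.*

*Proof.* By Lemma 3.3 and (1), $L(f)\le(1-\eta/2)\|y\|^2\le(1-k^{-2})\|y\|^2$. Hence
$$2\,\mathbb E[yf]\ge\|f\|^2+\|y\|^2/k^2\ge2\|y\|\|f\|/k.$$
Choose a power of two $\lambda$ between $\|y\|/(4k\sqrt p)$ and $\|y\|/(2k\sqrt p)$. It lies in $\mathcal S$ by Lemma 3.3. Markov's inequality gives the first claim.

Next, $\mathbb E[yf\mathbf 1_{\mathcal E^c}]\le\lambda\,\mathbb Ef\le\lambda\sqrt p\,\|f\|\le\|y\|\|f\|/(2k)$. So $\mathbb E[yf\mathbf 1_{\mathcal E}]\ge\|y\|\|f\|/(2k)$, and Cauchy–Schwarz gives $\mathbb E[f^2\mathbf 1_{\mathcal E}]\ge\|f\|^2/(4k^2)$. By Fact B.1, $\mathbb Ef^4\le24\|f\|^4/p$. The second claim follows from $\mathbb E[f^2\mathbf 1_{\mathcal E}]^2\le\mathbb Ef^4\cdot\Pr[\mathcal E\cap\mathcal A]$. ∎

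The next lemma shows that a center far from $tv$ can be moved towards it.

**Lemma 3.10.** *Let $tv-\mu=De$, where $\|e\|=1$ and $\sqrt k/4<D\le t$. Take $\lambda$ from Lemma 3.9 and $\nu=\lfloor t^2/2-D^2\rfloor$. Then $M=M_{\mu,\lambda,\nu}$ satisfies $\|M^\top e\|\ge\max\{p,\gamma\|M\|_F\}$.*

*Proof.* Let $\mathcal F\subseteq\mathcal E$ be the event in the definition of $M$.

*The signal.* Let $\mathcal A'=\mathcal A\cap\{|\langle e,x-tv\rangle|\le D/2\}$. Conditioned on $\mathcal A$, the component of $x-tv$ along $v$ is stochastically dominated by $|\xi|$ (Fact B.1), and the orthogonal components are standard Gaussian. Hence $\Pr[\mathcal A\setminus\mathcal A']\le4e^{-D^2/32}p$. As $k$ is large, $\Pr[\mathcal E\cap\mathcal A']\ge p/(768k^4)$.

On $\mathcal A'$ we have $\langle e,x-\mu\rangle\ge D/2$, and
$$\langle\mu,x\rangle-\frac{\|\mu\|^2}2=t\langle v,x\rangle-\frac{t^2}2-D\langle e,x-tv\rangle-\frac{D^2}2\ge\frac{t^2}2-D^2.$$
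Thus $\mathcal E\cap\mathcal A'\subseteq\mathcal F$. The polynomial $H_{14}(s)$ is bounded below, and is at least $cs^{14}$ for large $s$. Since $D^{14}\ge ck^7$,
$$\|M^\top e\|\ge\mathbb E\big[\mathbf 1_{\mathcal F}H_{14}(\langle e,x-\mu\rangle)\big]\ge\frac{cD^{14}p}{k^4}-Ck^2p\ge\frac{c'D^{14}p}{k^4}\ge p.$$

*The Frobenius norm.* On $\mathcal F$, the density of $\mathcal N(0,I_d)$ is at most $e^{-\nu}$ times that of $\mathcal N(\mu,I_d)$. By Mills' ratio, $e^{-\nu}\le e^qp$ for $q=D^2+\log(Ct)\ge2$.

Let $A$ be a symmetric tensor with $\|A\|_F=1$, and let $P(x)=\langle A,\mathbf H_{14}(x-\mu)\rangle$. Under $\mathcal N(\mu,I_d)$ this polynomial has $L^2$ norm $1$, so its $L^q$ norm is at most $q^7$ (Fact B.3). By Hölder's inequality,
$$\langle A,M\rangle\le\Pr[\mathcal F]^{1-1/q}\big(\mathbb E[\mathbf 1_{\mathcal F}|P|^q]\big)^{1/q}\le(16k^2p)^{1-1/q}(e^qp)^{1/q}q^7\le Ck^2p\,q^7.$$
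Since $t\le\Lambda$, we get $\|M\|_F\le Ck^2pD^{14}\log^7\Lambda$. Therefore $\|M^\top e\|/\|M\|_F\ge ck^{-6}\log^{-7}\Lambda\ge\gamma$. ∎

*Proof of Proposition 3.8.* The root is at distance $t$ from $tv$. Consider a non-leaf node $\mu$ at distance $D\in(\sqrt k/4,t]$. By Lemma 3.3, the value $\nu$ in Lemma 3.10 lies in $[-\Lambda,\Lambda]$, and the estimation error of $M$ is at most $p/3$. Lemma 2.2 gives a listed $e'$ with $\langle e,e'\rangle\ge\gamma/3$. For $s\in\mathcal S\cap[\gamma D/6,\gamma D/3]$,
$$\|tv-\mu-se'\|^2\le D^2-2s\gamma D/3+s^2\le(1-\gamma^2/18)D^2.$$
Since $t^2\exp(-J\gamma^2/18)\le1$, some node has $\|tv-\mu\|\le\sqrt k/4<t$. This node satisfies $\langle\mu,v\rangle>0$. For its direction, $t\sin\theta$ is the distance from $tv$ to the line spanned by $\mu$, which is at most $\sqrt k/4$. ∎

## 4 Lower bounds for SQ algorithms

We use the hidden-direction method of [DKS17, DKPZ21]. In this section $\eta$ and $\varepsilon$ are as in Theorem 1.2, and $x=(x_1,z)$ with $z\in\mathbb R^{d-1}$. The following two lemmas are standard, and we prove them in Appendix F.

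**Lemma 4.1.** *For large $k$ and every $|\tau|\le1$, there is $g_\tau:\mathbb R\to[-1,1]$ that is orthogonal to all polynomials of degree at most $k$ and satisfies $\mathbb E[g_\tau(\xi)\sigma(\xi-\tau)]\ge c/k$. It can be chosen piecewise constant in $\tau$.*

**Lemma 4.2.** *Let $\mathcal D_0$ be a distribution under which $|y|\le Y$ and $z$ is independent of $(x_1,y)$. For unit $v\in\mathbb R^{d-1}$, let $\mathcal D_v$ have density $1+R(x_1,y,\langle v,z\rangle)$ with respect to $\mathcal D_0$. Assume that:*

- *all these distributions have $x$-marginal $\mathcal N(0,I_d)$;*
- *$|R|\le1$, and each $R(x_1,y,\cdot)$ is orthogonal to all polynomials of degree at most $k$;*
- *every permitted output $h$ has $L_0(h)\ge(1+\eta)\mathrm{OPT}_v+\varepsilon+\omega$ for all $v$.*

*Here subscripts indicate the distribution, and $k,Y,\eta,\varepsilon,\omega>0$ do not depend on $d$. Then, for large $d$, an SQ algorithm that achieves $(1+\eta)\mathrm{OPT}+\varepsilon$ with probability $2/3$ needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(k)}$.*

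*Proof of Theorem 1.2, part 1.* Under $\mathcal D_0$, let $y$ be a uniform sign independent of $x$. Then $L_0(h)\ge1$ for every $h$. Take $R=y\,g_0(\langle v,z\rangle)$, and let $\beta=\mathbb E[g_0(\xi)\sigma(\xi)]\in[c/k,1]$. Under $\mathcal D_v$, the neuron $\beta\sigma(\langle v,z\rangle)$ has loss $1-\frac32\beta^2$. Lemma 4.2 applies whenever $\eta=\varepsilon\le\beta^2/2$. ∎

For part 2 we must defeat the rescaling argument of Lemma 3.5. We build an instance in which the norm constraint is active and a whole interval of very negative biases is optimal.

*Proof of Theorem 1.2, part 2.* Let $t=\sqrt k$, $N(\tau)=\mathbb E\sigma(\xi-\tau)^2$ and $G=N(t-2/t)$. For $|\tau-t|\le2/t$, Fact B.1 gives
$$N(\tau)\le G\asymp\varphi(t)/t^3,\qquad|N'(\tau)|\le CtG,\qquad N''(\tau)\le Ct^2G,\qquad\varphi(\tau)\asymp t^3G.$$
Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Define
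$$\Gamma(\tau)=\tfrac12\,\chi\big(t(\tau-t)/2\big)\,\big(G+N(\tau)\big),\qquad F=\Gamma''/\varphi.$$
Then $|F|\le C/t$. Integration by parts gives $\mathbb EF(\xi)=0$ and $\mathbb E[F(\xi)\sigma(\pm(\xi-\tau))]=\Gamma(\tau)$.

*The null distribution.* Put
$$A=\frac1{4\sqrt{\log k}},\qquad K=C_2\Big(1+\frac{\zeta k}{A^2}\Big),\qquad Y=\frac Kt,$$
with $C_2$ a large constant, so that $|F|\le Y/2$. Under $\mathcal D_0$, let $y=0$ when $|x_1-t|>2/t$. Otherwise let $y\in\{\pm Y\}$ have conditional mean $F(x_1)$ given $x$. Then $\mathbb Ey^2\asymp K^2G$, which is at most $1$ for large $k$.

Call $\mathbb Ey^2-L(h)=2\mathbb E[yh]-\|h\|^2$ the *gain* of $h$. Consider $h=\alpha\sigma(\pm(x_1-\tau))$ with $0\le\alpha\le1+\zeta$. If $\Gamma(\tau)=0$, its gain is at most $0$. Otherwise $|\tau-t|\le2/t$, so $\tau>0$ and $\|h\|^2\ge\alpha^2N(\tau)$. The gain is then at most
$$\alpha G+\alpha(1-\alpha)N(\tau)\le(1+\zeta)G.$$
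Constants have gain at most $0$. Conditioning on $z$ now shows that every ReLU on $\mathbb R^d$ of weight norm at most $1+\zeta$ has gain at most $(1+\zeta)G$ under $\mathcal D_0$.

*The comparator.* Let $s=A/t$, $a=\sqrt{1-s^2}$ and $f_v=\sigma(a(x_1-t)+s\langle v,z\rangle)$. Given $\xi=\langle v,z\rangle$, this is $a\sigma(x_1-\tau)$ with $\tau=t-s\xi/a$.

If $|\xi|\le a/A$, then $|\tau-t|\le1/t$, and the conditional gain is $aG+a(1-a)N(\tau)\ge(1-s^2)G$. In any case it is at least $-N(\tau)$. By Fact B.1, $|N'|/N\le Ct$ on $(-\infty,t]$, so $N(\tau)\le Ge^{CA|\xi|/a}\le Ge^{|\xi|}$. By Cauchy–Schwarz,
$$\mathbb E\big[(1+e^{|\xi|})\mathbf 1\{|\xi|>a/A\}\big]\le Ce^{-a^2/(4A^2)}\le k^{-2}.$$
So the gain of $f_v$ under $\mathcal D_0$ is at least $(1-s^2-k^{-2})G\ge(1-2A^2/k)G$.

*Planting a direction.* Let $\tau'=a(t-x_1)/s$, so that $f_v=s\sigma(\xi-\tau')$. Put $g=g_{\tau'}(\xi)$ when $|\tau'|\le1$, and $g=0$ otherwise. Define $\mathcal D_v$ like $\mathcal D_0$, but with conditional mean $F(x_1)+Yg/2$. Then $R=\pm(g/2)/(1\pm F/Y)$ at $y=\pm Y$, and $R=0$ at $y=0$. The first two hypotheses of Lemma 4.2 hold.

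The event $|\tau'|\le1$ has probability at least $cs\varphi(t)$. So planting leaves $\mathbb Ey^2$ unchanged and raises the gain of $f_v$ by
$$Y\,\mathbb E[gf_v]\ge cYs^2\varphi(t)/k\ge c_2KA^2G/k,$$
where $c_2$ is an absolute constant independent of $C_2$. If $c_2C_2\ge4$, this is at least $2(\zeta+2A^2/k)G$. Every permitted $h$ therefore satisfies
$$L_0(h)-\mathrm{OPT}_v\ge\frac{c_2KA^2G}{2k}\ge\frac{cA^4}{k+\zeta k^2}\,\mathbb Ey^2.$$
The middle expression is much larger than $e^{-k}$, since $G\asymp k^{-3/2}e^{-k/2}$. Also $\mathrm{OPT}_v\le\mathbb Ey^2$. For the stated $\eta$ and $\varepsilon$, the quantity $\eta\,\mathrm{OPT}_v+\varepsilon$ is thus at most half of the middle expression, and Lemma 4.2 applies. ∎

## A Related works

**Learning a single neuron.** For unbiased ReLUs, [DGKKS20] gave a constant-factor approximation and an approximation scheme, and [DKKTZ21] gave a proper learner with additive error. Bounded biases were handled in [ATV23]. After [GV25], constant factors were obtained for monotone activations that are known [ZWDD25] or unknown [WZDD25], and for general ReLUs with few label queries [DKM26]. Approximation schemes for Boolean concepts appear in [DIKM26] and [LWY26]. The latter obtains exponent $O(1/\eta^2)$ for general halfspaces.

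**Hardness.** Achieving $\mathrm{OPT}+\varepsilon$ in fully polynomial time is impossible for SQ algorithms [GGK20, DKZ20, DKPZ21], and for all algorithms under lattice assumptions [DKR23]. With arbitrary bias, correlational queries cannot give even a constant factor in polynomial time [GV25]. Both of our stages use non-correlational queries.

**Techniques.** Singular vectors of flattened Hermite tensors were used for proper learning in [DKKTZ21]. Iterative searches based on moments conditioned on the label and on known directions were developed in [DIKZ25, DIKR25]. Lemma 3.6 applies Fourier mollification, as in [DKN10], after an exponential tilt. Our warm start is a form of list-decodable mean estimation by higher moments (compare [DKS18]). Its Frobenius bound follows the usual proof of the level-$k$ inequalities [O14].

## B Gaussian estimates

**Fact B.1.** *Let $X$ have the law of $\xi-t$ conditioned on $\xi>t$.*

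1. *For all $t$, $\mathbb EX^2\le2(\mathbb EX)^2$ and $\mathbb EX^4\le24(\mathbb EX)^4$.*
2. *For $t\ge0$, $X$ is stochastically dominated by $|\xi|$. Moreover $\mathbb EX\asymp1/(1+t)$, $Q(t)\asymp\varphi(t)/(1+t)$, and $V(t)\asymp\mathbb E\sigma(\xi-t)^2\asymp\varphi(t)/(1+t)^3$.*
3. *For $t\le0$, $\mathbb EX\ge c$ and $1/4\le V(t)\le1$.*

*Proof.* The function $Q$ is log-concave, so $\Pr[X>s]=Q(t+s)/Q(t)$ is nonincreasing in $t$ for $s\ge0$. This gives the domination and the bound $\mathbb EX\ge c$. It also gives $\Pr[X>s+s']\le\Pr[X>s]\Pr[X>s']$. Hence
$$\mathbb EX^j=j!\int_{\mathbb R_+^j}\Pr[X>s_1+\dots+s_j]\,ds\le j!\,(\mathbb EX)^j.$$

For $t\ge0$ and $j\le2$, we have
$$Q(t)\,\mathbb EX^j=\varphi(t)\int_0^\infty s^je^{-ts-s^2/2}\,ds\asymp\varphi(t)/(1+t)^{j+1}.$$
Also $V(t)=Q(t)\mathbb EX^2-Q(t)^2(\mathbb EX)^2\ge\frac12Q(t)\mathbb EX^2$.

For $t\le0$, the function $\sigma(\cdot-t)$ is $1$-Lipschitz and has first Hermite coefficient $Q(t)\ge1/2$. ∎

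**Fact B.2.** *For $\lambda\in\mathbb C$, $\|e^{\lambda\xi}\|=e^{(\operatorname{Re}\lambda)^2}$. The fraction of its squared norm in Hermite degree $j$ is $\Pr[Z=j]$, where $Z$ is Poisson with mean $|\lambda|^2$. Moreover $\Pr[Z>k]\le2^{-k}e^{|\lambda|^2}$ and $\Pr[Z\le k]\le2^ke^{-|\lambda|^2/2}$.*

*Proof.* Use $e^{\lambda\xi}=e^{\lambda^2/2}\sum_j\lambda^jH_j(\xi)/\sqrt{j!}$, and apply Markov's inequality to $2^{\pm Z}$. ∎

**Fact B.3 (Hypercontractivity [O14]).** *A polynomial $P$ of degree at most $j$ in a Gaussian vector satisfies $\|P\|_q\le(q-1)^{j/2}\|P\|_2$ for $q\ge2$. Combined with $\|P\|_2^3\le\|P\|_1\|P\|_4^2$, this gives $\|P\|_2\le3^j\|P\|_1$.*

## C Omitted proofs from Section 2

*Proof of Proposition 2.1.* Median-of-means on $O(k^4\log(2/\delta))$ samples gives, with probability $1-\delta$, a number $\hat m$ with
$$|\hat m-\mathbb Ey|\le1+k^{-2}\sqrt{\operatorname{Var}y}.$$
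If $\mathbb Ey^2\le\bar B$ for a known $\bar B\ge1$, we can instead clip $y$ at $2\bar B$ and make one query of tolerance $1/(4\bar B)$.

Put $y_0=\hat m_+$ and $S=\sqrt{L(y_0)}$. Every comparator $f$ is within distance $1$ of the constant $f(0)\ge0$. So the best nonnegative constant, $(\mathbb Ey)_+$, has loss between $\operatorname{Var}y$ and $(\sqrt{\mathrm{OPT}}+1)^2$. Hence $S\le(1+k^{-2})(\sqrt{\mathrm{OPT}}+2)$, and in particular
$$S\ge k^2\quad\Longrightarrow\quad S^2\le(1+O(k^{-2}))\,\mathrm{OPT}.\tag{8}$$

Let $y'$ be $y$ clipped to $[y_0-B,y_0+B]$, with $B=Ck^{16}/\varepsilon^2$. Let $L'$ be the loss for $y'$, so that $L'(y_0)\le S^2$. Run the given algorithm on $(x,y')$ to get $h$. Call a ReLU *central* if its weight norm is at most $2$ and its value at $0$ is within $3k^2$ of $y_0$. We output $h$ if it is central, and $y_0$ otherwise.

If $S\le k^4$ and $h_1,h_2$ are central, the inequalities of Hölder and Markov give
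$$\begin{aligned}\big|L(h_1)-L(h_2)-L'(h_1)+L'(h_2)\big|&=2\big|\mathbb E[(y-y')(h_1-h_2)]\big|\\&\le2S\,(S/B)^{1/2}\,\|h_1-h_2\|_4\le\varepsilon.\end{aligned}\tag{9}$$

*Case $S>k^4$.* The output is central, so its loss is at most $(S+3k^2+2)^2$. Now apply (8).

*Case $k^2\le S\le k^4$.* By (2) and (9), the output has loss at most $S^2+3\varepsilon$. Apply (8) again.

*Case $S<k^2$.* By (2), $\|h-y_0\|\le\sqrt{L'(h)}+\sqrt{L'(y_0)}\le2S+2$. So $h$ is central and is the output. Choose a comparator $f$ with $L(f)\le\min\{\mathrm{OPT}+\varepsilon,S^2\}$. It is central too, since $\|f-y_0\|\le2S$. Applying (9) to $f$ and $y_0$ gives $L'(f)\le L(f)+\varepsilon$. Applying it to $h$ and $f$, and using (2),
$$L(h)\le L(f)+\eta L'(f)+8\varepsilon\le(1+\eta)\mathrm{OPT}+O(\varepsilon).\qquad∎$$

*Proof of Lemma 2.2.* We have $\|\hat T^\top e\|\ge\frac23\gamma\|T\|_F$ and $\|\hat T\|_F\le\frac43\|T\|_F$. So $\Sigma=\hat T\hat T^\top/\|\hat T\|_F^2$ has trace $1$ and satisfies $e^\top\Sigma e\ge\gamma^2/4$. The eigenvalues after the first $\lceil8/\gamma^2\rceil$ are at most $\gamma^2/8$, so they contribute at most $\gamma^2/8$ to $e^\top\Sigma e$. The leading eigenvalues sum to at most $1$. Hence one of their eigenvectors has $\langle e,e'\rangle^2\ge\gamma^2/8$. ∎

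## D Omitted proof from the residual search (Section 3.1)

*Proof of Lemma 3.6.* First let $0\le\tau\le\sqrt k/2$. Set $\beta=(1+\tau)/2$ and $\Omega=\sqrt k/2$, so that $\beta^2+\Omega^2\le k/2$. Write
$$\sigma(s)=e^{\beta s}\Psi(s),\qquad\Psi(s)=s_+e^{-\beta s}=\frac1{2\pi}\int_{\mathbb R}\frac{e^{i\omega s}}{(\beta+i\omega)^2}\,d\omega.$$

*Step 1: a low-frequency approximation.* With the cutoff $\chi$ of Section 4, define the real function
$$\tilde P(\xi)=\frac1{2\pi}\int\frac{\chi(\omega/\Omega)}{(\beta+i\omega)^2}\,e^{(\beta+i\omega)(\xi-\tau)}\,d\omega.$$
The discarded multiplier $(1-\chi(\omega/\Omega))(\beta+i\omega)^{-2}$ vanishes for $|\omega|\le\Omega/2$. Its modulus is at most $\omega^{-2}$, and its second derivative is $O(\omega^{-4})$ uniformly in $\beta$. Its Fourier integral at $s$ is therefore at most $C/\Omega$ in modulus, and at most $C/(\Omega^3s^2)$ after two integrations by parts. Thus
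$$|\sigma(\xi-\tau)-\tilde P(\xi)|\le\frac{C\,e^{\beta(\xi-\tau)}}{\Omega\,\big(1+\Omega^2(\xi-\tau)^2\big)}.\tag{10}$$

*Step 2: a low-frequency majorant of the error.* We have
$$\int_{-1}^1(1-|\omega|)^2e^{i\omega s}\,d\omega=\frac{4(s-\sin s)}{s^3}\asymp\frac1{1+s^2}.$$
So, for a suitable constant $C'$, the function
$$\tilde U(\xi)=\frac{C'}\Omega\int_{-1}^1(1-|\omega|)^2\,e^{(\beta+i\Omega\omega)(\xi-\tau)}\,d\omega$$
is at least the right side of (10), and at most a constant times it.

Let $K=e^{\beta^2-\beta\tau}=e^{(1-\tau^2)/4}$. By Fact B.1, $K\asymp(1+\tau)^{3/2}\sqrt{V(\tau)}$. Consequently
$$\mathbb E\tilde U\le\frac C{\Omega^2}\sup_s\,e^{\beta(s-\tau)}\varphi(s)\le\frac Ck\,Ke^{-\beta^2/2}\le\frac Ck\sqrt{V(\tau)}.$$

*Step 3: truncation to degree $k$.* Both $\tilde P$ and $\tilde U$ are integrals of functions $e^{\lambda(\xi-\tau)}$ with $\operatorname{Re}\lambda=\beta$ and $|\lambda|^2\le k/2$, against complex measures of total variation $O(1)$. By Fact B.2, each such function has norm $K$, and its Hermite part of degree above $k$ has norm at most $e^{-k/12}K$. Hence
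$$\|\tilde P\|+\|\tilde U\|\le CK,\qquad\|\tilde P^{>k}\|+\|\tilde U^{>k}\|\le Ce^{-k/12}K.$$
Let $P_\tau$ and $U_\tau$ be the parts of $\tilde P$ and $\tilde U$ in degrees $1,\dots,k$, and let
$$\rho_\tau=2\,\mathbb E\tilde U+|\tilde P^{>k}|+|\tilde U^{>k}|.$$
Since $|\mathbb E\sigma(\xi-\tau)-\mathbb E\tilde P|\le\mathbb E\tilde U$,
$$|\sigma_\tau-P_\tau|\le\tilde U+\mathbb E\tilde U+|\tilde P^{>k}|\le U_\tau+\rho_\tau.$$
The norm bounds follow from $K\le Ck\sqrt{V(\tau)}$.

*Negative thresholds.* For $\tau<0$ we have $\sigma_\tau(\xi)=\xi+\sigma_{|\tau|}(-\xi)$ and $V(\tau)\ge1/4$. If $|\tau|\le\sqrt k/2$, reflect the three functions built for $|\tau|$ and add $\xi$ to the first. Otherwise take $P_\tau=\xi$, $U_\tau=0$ and $\rho_\tau=|\sigma_{|\tau|}(-\xi)|$, whose norm is at most $Ce^{-k/16}$. ∎

## E Putting things together

*Proof of Theorem 3.1.* **Correctness.** Suppose Assumption 3.2 holds. We show that each round of the residual search halves $\ell^*=\ell_{u^*}$.

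Consider the warm direction from Proposition 3.8 and the two vectors $\pm u^*$. Let $u_0$ be the one with the smallest angle to $v$. Then $u_0$ is a warm root. Since $\Delta_u$ increases with the angle and $\Delta_{-u}=\Delta_u$, (4) gives $\Delta_{u_0}\le\Delta_{u^*}\le2\sqrt{\ell^*}$.

Apply Proposition 3.4 $J$ times to reach a node $u$. By (5) and $t_+\le\Lambda$,
$$\Delta_u\le C\Lambda\exp\Big(-\frac1{1296\gamma}\Big)\Delta_{u_0}\le\frac\eta{16}\Delta_{u_0}\le\frac\eta8\sqrt{\ell^*}.$$
Lemma 3.5 and (4) now give
$$\ell_u\le L(f)+\varepsilon+\frac\eta4\sqrt{\ell_u\ell^*}.$$
If $\ell_u\ge\ell^*/4$, this implies $\ell_u\le(1+\eta)L(f)+2\varepsilon$, contrary to Assumption 3.2. So $\ell_u<\ell^*/4$. The new $u^*$ has loss at most $\ell_u+\varepsilon\le2\ell_u<\ell^*/2$.

After $\Lambda$ rounds, $\ell^*\le2^{-\Lambda}\cdot2B^2\le4\varepsilon$, which again contradicts Assumption 3.2. Hence some fitted direction has $\ell_u\le(1+\eta)L(f)+4\varepsilon$, and the output has loss at most $(1+\eta)\mathrm{OPT}+7\varepsilon$. The other half of (2) holds because every $\mathcal R_u$ contains $y_0$.

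**Fitting a direction.** Let $h=\sigma(\alpha\langle u,\cdot\rangle+b)\in\mathcal R_u$. If $|b_+-y_0|>2B+2$, then $\|h-y_0\|>2B$, so $h$ is worse than the constant $y_0$. If instead $|b_+-y_0|\le2B+2$ and $b<-\Lambda$, then $\|y\|=O(B)$ and $\|h\|\le2e^{-\Lambda^2/16}$. Replacing $h$ by $0$ then costs at most $\varepsilon/4$.

So it suffices to search $0\le\alpha\le1+\zeta$ and $|b-y_0|\le2B+2+\Lambda$. On this rectangle $\|y-h\|_4=O(B+\Lambda)$, and the loss is $O(B+\Lambda)$-Lipschitz in $(\alpha,b)$. A grid of size $\mathrm{poly}(kB/\varepsilon)$, with losses estimated to within $\varepsilon/4$, yields $g_u$.

**Number of nodes.** All trees have depth $J$ and branching $\mathrm{poly}(\Lambda/\gamma)$. The logarithm of the total number of nodes is therefore
$$O\big(J\log(\Lambda/\gamma)\big)=O\big((k\log\Lambda)^{36}\big)=O\big(k^{72}+\log^{72}\Lambda\big)=O(k^{72}+\Lambda).$$
So there are $2^{\mathrm{poly}(k)}(B/\varepsilon)^{O(1)}$ nodes.

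**Queries.** Each node needs $d^{O(k)}\mathrm{poly}(kB/\varepsilon)$ expectations, each to accuracy $\alpha=d^{-O(k)}/\mathrm{poly}(kB/\varepsilon)$. Every center has $\|\mu\|\le J2^\Lambda=\mathrm{poly}(kB/\varepsilon)$. By Fact B.3 and the fourth-moment bound above, every integrand thus has $L^2$ norm at most some $A=2^{O(k)}\mathrm{poly}(kB/\varepsilon)$. Clipping it at $2A^2/\alpha$ changes its mean by at most $\alpha/2$. One query of tolerance $\alpha^2/(4A^2)$ then estimates the mean to within $\alpha$. The linear algebra takes time polynomial in the matrix sizes. ∎

*Proof of Theorem 1.1.* Denote the target parameter by $\eta^*$, and take $k=\lceil C/\sqrt{\eta^*(\eta^*+\zeta)}\rceil$ with $C$ large. Then
$$k+\zeta k^2\ge\frac C{\eta^*+\zeta}+\frac{C\zeta}{\eta^*(\eta^*+\zeta)}=\frac C{\eta^*},$$
so the value $\eta$ in (1) is at most a small constant times $\eta^*$. Divide the labels by $W$. Apply Proposition 2.1 and Theorem 3.1 with additive parameter $c\min\{1,\varepsilon/W^2\}$, and multiply the output by $W$.

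Answer each query by an empirical mean over fresh samples. By Hoeffding's inequality and a union bound, all answers are valid with the required probability, at the stated cost. Finally, the inequality $XY\le X^2+Y^2$ turns the product $d^{O(k)}2^{\mathrm{poly}(k)}$ into the stated sum. ∎

## F Omitted proofs from the lower bounds (Section 4)

*Proof of Lemma 4.1.* By Hahn–Banach duality, it suffices to show that $\|\sigma(\xi-\tau)-P\|_1\ge c/k$ for every polynomial $P$ of degree at most $k$. We may assume this distance is at most $1$. Then $\|P\|_1\le3$, and $\|P\|_2\le3^{k+1}$ by Fact B.3.

Let $\Omega=4\sqrt k$. By Fact B.2,
$$\big|\mathbb E[P(\xi)\cos(\Omega(\xi-\tau))]\big|\le3^{k+1}2^{k/2}e^{-4k}\le3e^{-2k}.$$
Integration by parts gives, uniformly for $|\tau|\le1$,
$$\mathbb E[\sigma(\xi-\tau)\cos(\Omega(\xi-\tau))]=\int_0^\infty s\varphi(s+\tau)\cos(\Omega s)\,ds=-\frac{\varphi(\tau)}{\Omega^2}+O(\Omega^{-3}).$$
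The cosine is bounded by $1$, so the distance is at least $c/k$.

For a fixed $g$ with $|g|\le1$, the correlation $\mathbb E[g(\xi)\sigma(\xi-\tau)]$ is $1$-Lipschitz in $\tau$. After halving $c$, one function therefore serves a whole interval of length $\Omega(1/k)$. ∎

*Proof of Lemma 4.2.* Let $n=d-1$. Random sampling gives a set of $2^{\Omega(\sqrt n)}$ unit vectors in $\mathbb R^n$ whose pairwise inner products are at most $n^{-1/4}$ in absolute value. For $v$ in this set, write $R_v=R(x_1,y,\langle v,z\rangle)$. Expanding in Hermite polynomials given $(x_1,y)$ shows that, in $L^2(\mathcal D_0)$,
$$\|R_v\|\le1,\qquad|\langle R_v,R_{v'}\rangle|\le n^{-k/4}\quad(v\ne v').$$
Put $\tau=2n^{-k/8}$ and fix $F\in L^2(\mathcal D_0)$. Suppose that $m\ge1$ of the vectors satisfy $|\langle F,R_v\rangle|>\tau\|F\|$. Summing with signs and applying Cauchy–Schwarz gives $m^2\tau^2\le m+m^2n^{-k/4}$. So $m\le n^{k/4}$.

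Consider an algorithm that makes at most $2^{n^{1/3}}$ queries of tolerance at least $\tau$. Fix its random bits, answer each query by its mean under $\mathcal D_0$, and let $h$ be the output. We may assume $h\in L^2$, since otherwise its loss is infinite. Apply the bound above to each query and to $F=yh$. For all but an $o(1)$ fraction of the vectors $v$, every answer is valid for $\mathcal D_v$, and
$$L_v(h)=L_0(h)-2\langle yh,R_v\rangle\ge L_0(h)-2\tau Y\|h\|\ge(1-2\tau Y)L_0(h)-2\tau Y(Y+1).$$
The equality uses that $x$ and $y$ have the same marginals under both distributions. The last step uses $\|h\|\le Y+1+L_0(h)$.

Since $\tau\to0$ and $\mathrm{OPT}_v\le Y^2$, the right side exceeds $(1+\eta)\mathrm{OPT}_v+\varepsilon$ for large $d$. Averaging over the random bits gives a vector $v$ and a valid oracle for $\mathcal D_v$ on which the algorithm fails with probability $1-o(1)$. ∎
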